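\documentclass[aps,onecolumn,notitlepage,nofootinbib,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\artanh}{\operatorname{artanh}}

\begin{document}

\title{Existence and Breakdown of Effective Hamiltonians for the Two-Dimensional Random-Bond Ising Ferromagnet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A learner who fits a uniform Ising model to a disordered magnet is misspecified, and the natural remedy is to allow more interactions. We ask whether any homogeneous Hamiltonian reproduces the disorder-averaged law of the spins exactly. We treat the square-lattice ferromagnet with independent bonds whose common density is continuous, positive and log-concave on a compact subinterval of $(0,\infty)$. For every such density, an exact effective Hamiltonian with stretched-exponentially decaying interactions exists at high and low temperature, including both ends of the Griffiths interval. In between there is an open interval of temperatures on which no absolutely summable interaction exists. It contains the temperature at which the ordered phase loses exponential decay of dual connections. For weak disorder of mean $1$ and variance $v\delta^2$ we determine the whole phase diagram, up to errors $O(\delta^3\ln(1/\delta))$ in temperature. The effective Hamiltonian fails to exist precisely for $T_0-(\sqrt2+1)v\delta^2<T<T_0-(\sqrt2-1)v\delta^2$, where $T_0$ is Onsager's temperature. The critical temperature is $T_0-v\delta^2/\sqrt2$ to the same accuracy, so it lies inside this window.
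\end{abstract}

\maketitle

\section{INTRODUCTION}

Inference in statistical physics usually means selecting a Hamiltonian from a prescribed class so that its Boltzmann distribution matches the observed configurations~\cite{NZB}. Often the class is homogeneous and the material is not. Ashraf~\cite{Ashraf} studied this situation numerically for the two-dimensional random-bond Ising ferromagnet, with students who each fit one uniform coupling. The students agree best near the critical temperature. Their common answer is biased, and the error is attributed to the narrowness of their hypothesis class.

This raises a more basic question. Let the student use any homogeneous Hamiltonian, with interactions of any range among any number of spins. Does the class now contain the truth? A homogeneous student learns from the frequencies of local spin patterns. Pooled over realizations, these are given by the disorder-averaged spin law $\nu$. The question is therefore whether $\nu$ is a Gibbs measure.

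Effective Hamiltonians can fail to exist, as is known from real-space renormalization~\cite{EFS}. For disordered systems, earlier work concerns mainly the \emph{joint} law of disorder and spins, for which Morita~\cite{Morita} proposed an equilibrium description. Van Enter, Maes, Schonmann and Shlosman~\cite{EMSS} showed that this law is not Gibbs for the dilute ferromagnet at low temperature. K\"ulske~\cite{K1,K2} gave general criteria, covering random bonds, and constructed almost surely convergent potentials. These negative results rest on conditioning on a chosen disorder configuration. A student cannot do this, and the results do not decide the question for $\nu$. The closest results on the spins alone are those of H\"aggstr\"om~\cite{Hag} and B\'alint~\cite{Balint} on the divide-and-color model, which is the bond-diluted ferromagnet at zero temperature. On the square lattice it is Gibbs at bond density below $1/3$ and not Gibbs above $1/2$. We know of no earlier result on the Gibbs property of $\nu$ near a critical point at positive temperature.

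We answer the question for planar ferromagnets with log-concave bond distributions, including the uniform distribution of Ref.~\cite{Ashraf}. At every disorder strength, an effective Hamiltonian exists at high and low temperature and fails to exist on an intermediate interval (Theorem~\ref{thm:general}). At weak disorder our two sufficient conditions match asymptotically (Theorem~\ref{thm:weak}). The failure is then confined to a window of width of order $\delta^2$ around the critical temperature. The Griffiths interval~\cite{Griffiths} has width of order $\delta$, so an exact effective Hamiltonian exists on almost all of it.

The proofs study the posterior law of the bonds given the spins. Aligned spins are evidence for strong bonds, and alternating spins for weak ones. Near the transition this evidence decides the phase, so a spin pattern can draw ordered channels through a disordered background. Closing a circuit of channels changes the free energy by $\ln2$, however long the circuit is. This last effect is the one found in Ref.~\cite{EMSS}. The difficulty here is that the bonds remain random and interact with one another, and their response could cancel it. We control the response by showing that the posterior is strongly log-concave. This takes the place of a small parameter, and it yields both the existence and the nonexistence results.

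\section{Model and data}
\label{sec:model}

We work on the $L\times L$ torus, with $L\ge4$ even and edge set $E$. The bonds $J_e$ are independent and identically distributed. We assume throughout:

\medskip
\noindent\textbf{(A)} The density of $J_e$ is continuous, strictly positive and log-concave on an interval $[J_-,J_+]$ with $0<J_-<J_+<\infty$, and vanishes elsewhere.
\medskip

The reduced couplings $K_e=\beta J_e$, with $\beta=1/T$, have law $P$, density $\rho$ and support $[a,b]$. For a configuration $\sigma$ and an edge $e=xy$, put $\tau_e=\sigma_x\sigma_y$. The log partition function and the averaged spin law are
\begin{equation}
F(K)=\ln\sum_\sigma e^{K\cdot\tau},\qquad
\nu_L(\sigma)=\int e^{K\cdot\tau-F(K)}\prod_e\rho(K_e)\,dK .
\label{eq:nu}
\end{equation}
We write $\nu$ for any weak limit point of $\nu_L$ as $L\to\infty$. It is translation invariant, and all statements below hold for every limit point.

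The measure $\nu$ is \emph{Gibbs} if its conditional laws in finite regions are Boltzmann distributions for an interaction $(\Phi_A)$ with $\sum_{A\ni x}\|\Phi_A\|_\infty<\infty$ for every site $x$~\cite{Georgii}. We say that $\nu$ has a \emph{local effective Hamiltonian} if $\Phi$ can moreover be chosen translation invariant, supported on squares $A$, and with
\begin{equation}
\|\Phi_A\|_\infty\le C\exp\big[-c\,(\operatorname{diam}A)^{1/6}\big].
\label{eq:local}
\end{equation}
Unless stated otherwise, constants $c,C>0$ may depend on the bond law and on $T$. They never depend on $L$, on spin configurations or on length scales.

The clean model is critical at $\tanh K_c=t_c=\sqrt2-1$, and we put $T_0=1/K_c$. Let $\varepsilon(k)$ be its nearest-neighbor correlation at coupling $k$. By Onsager's solution~\cite{Onsager}, $\varepsilon(K_c)=1/\sqrt2$, and $\varepsilon$ has modulus of continuity $O(x\ln(1/x))$ on compact subsets of $(0,\infty)$. The \emph{Griffiths interval} is $J_-T_0\le T\le J_+T_0$.

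We use the random-cluster representation~\cite{Grimmett}, with edge parameters $p_e=1-e^{-2K_e}$ and cluster weight $2$. We rely on its standard properties: the FKG inequality, monotonicity in the couplings and boundary conditions, the domain Markov property and planar duality. Distances $|\cdot|$ are in the supremum norm, and an edge and its dual are identified with their common midpoint. Let $B(z,r)$ be the set of edges at distance less than $r$ from $z$. The measures $\phi^1_{B,K}$ and $\phi^0_{B,K}$ on configurations $\omega\in\{0,1\}^B$ have all outside edges open and closed, respectively. For a site $x$ and an integer $j\ge1$, put
\begin{equation}
\alpha_j(x;K)=\phi^1_{B(x,j),K}(\text{an open path joins $x$ to distance $j$}).
\end{equation}
For a dual site $x$, define $\alpha_j^*(x;K)$ in the same way, using $\phi^0$ and dual-open paths.

Let the couplings $W_e$ be independent with a common law $Q$. We call $Q$ \emph{subcritical} if $\E\,\alpha_j(x;W)\le Ce^{-cj}$, and \emph{supercritical} if $\E\,\alpha^*_j(x;W)\le Ce^{-cj}$. A constant coupling $k$ is subcritical for $k<K_c$~\cite{ABF,DT}, and by duality supercritical for $k>K_c$.

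Let $T_c$ be the threshold for spontaneous magnetization, and let
\begin{equation}
T_*=\sup\{T: P\text{ is supercritical}\}.
\end{equation}
Peierls' argument gives $T_*\le T_c$. The two are expected to coincide, but we neither prove nor use this.

\section{Posterior framework}
\label{sec:framework}

\subsection{The bonds given the spins}

The posterior $\pi_\sigma$ is the probability measure on $[a,b]^E$ whose density is proportional to the integrand in Eq.~\eqref{eq:nu}. Let $\theta_e(K)\in[0,1]$ be the \emph{cavity correlation}, that is, the thermal mean of $\tau_e$ when $K_e$ is set to zero. As a function of $K_e$, the partition function is proportional to $\cosh K_e+\theta_e\sinh K_e$. Under $\pi_\sigma$, the law of $K_e$ given all other couplings is therefore $Q^{\tau_e,\theta_e}$, where
\begin{equation}
Q^{\pm,\theta}(dk)\propto\frac{1\pm t}{1+\theta t}\,P(dk),\qquad t=\tanh k .
\label{eq:Q}
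\end{equation}
Comparing likelihood ratios shows that $Q^{\tau,\theta}$ is stochastically increasing in $\tau$ and decreasing in $\theta$.

We call $0\le\theta_1\le\theta_2\le1$ \emph{cavity bounds} if $\theta_1\le\theta_e(K)\le\theta_2$ for all large $L$, all $e$ and all $K\in[a,b]^E$. We may always take $\theta_1=0$ and any $\theta_2\ge\tanh3b$, as one sees by conditioning on all spins except one endpoint of $e$.

To sample $\pi_\sigma$, order the edges and take independent uniform variables $U_e\in[0,1]$. Let $K_e$ be the $U_e$-quantile of its conditional law given the earlier couplings. This law is a mixture of the laws $Q^{\tau_e,\theta}$ with $\theta\in[\theta_1,\theta_2]$. Writing $q^{\tau,\theta}$ for the quantile function of $Q^{\tau,\theta}$, we obtain
\begin{equation}
q^{\tau_e,\theta_2}(U_e)\le K_e\le q^{\tau_e,\theta_1}(U_e).
\label{eq:sandwich}
\end{equation}
The bounds are independent from edge to edge. Whenever we compare two configurations $\sigma,\sigma'$, we sample $K\sim\pi_\sigma$ and $K'\sim\pi_{\sigma'}$ from the same variables $U_e$.

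\subsection{Comparison with the clean model}

The cavity correlation of the infinite clean lattice is
\begin{equation}
\theta_0(k)=\frac{\varepsilon(k)-\tanh k}{1-\varepsilon(k)\tanh k}.
\end{equation}
For a law $Q$ of the coupling, define
\begin{equation}
t(Q,\theta)=\frac{\E_Q[t/(1+\theta t)]}{\E_Q[1/(1+\theta t)]}.
\end{equation}
This weighted mean of $t$ is nonincreasing in $\theta$. The next lemma uses the one-bond averaging of Aizenman, Chayes, Chayes and Newman~\cite{ACCN}, keeping track of the range of $\theta$.

\begin{lemma}\label{lem:clean}
Let $Q$ be a law on $[a,b]$.
\begin{enumerate}
\item[(i)] If $t(Q,\theta)<t_c$ for some $\theta\in[0,\theta_0(a)]$, then $Q$ is subcritical.
\item[(ii)] If $t(Q,\theta)>t_c$ for some $\theta\in[\theta_0(b),1]$, then $Q$ is supercritical.
\item[(iii)] If $Q'$ is a supercritical law on $(0,\infty)$ and $t(Q,\theta)\ge t(Q',\theta)$ for all $\theta\in[0,1]$, then $Q$ is supercritical.
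\end{enumerate}
\end{lemma}

\begin{proof}
Fix all couplings in a box except $K_e$. The edge $e$ is open with probability $(1+\theta_e)t/(1+\theta_et)$, where $\theta_e$ is its cavity correlation in that box. The law of the other edges given $\omega_e$ does not involve $K_e$. Hence averaging the measure over $K_e\sim Q$ is the same as setting $\tanh K_e=t(Q,\theta_e)$.

In a wired box with couplings in $[a,b]$ we have $\theta_e\ge\theta_0(a)$. For $\theta\le\theta_0(a)$, replacing the random $K_e$ by the constant $\artanh t(Q,\theta)\in[a,b]$ therefore cannot lower the averaged probability of an increasing event. Replacing the edges one at a time proves (i). In a free box we have $\theta_e\le\theta_0(b)$, and (ii) follows in the same way. For (iii), replace $Q'$ by $Q$ one edge at a time.
\end{proof}

\subsection{A criterion for the Gibbs property}

The main technical statement relates the Gibbs property of $\nu$ to the phases of the independent laws in Eq.~\eqref{eq:sandwich}.

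\begin{proposition}\label{prop:criterion}
Assume \textup{(A)}, and let $\theta_1,\theta_2$ be cavity bounds.
\begin{enumerate}
\item[(i)] If $Q^{+,\theta_1}$ is subcritical, or if $Q^{-,\theta_2}$ is supercritical, then $\nu$ has a local effective Hamiltonian.
\item[(ii)] If $Q^{-,\theta_1}$ is subcritical and $Q^{+,\theta_2}$ is supercritical, then $\nu$ is not Gibbs.
\end{enumerate}
\end{proposition}

In case (i), all spin patterns leave the posterior bonds in the same phase. In case (ii), the aligned and alternating patterns put them in opposite phases. The proof occupies Appendices~\ref{app:mixing}--\ref{app:cross}.

\section{Results}
\label{sec:results}

\subsection{Arbitrary disorder strength}

Define
\begin{equation}
m_\pm(\theta)=t(Q^{\pm,\theta},\theta)
=\frac{\E_P\big[t(1\pm t)(1+\theta t)^{-2}\big]}{\E_P\big[(1\pm t)(1+\theta t)^{-2}\big]} .
\label{eq:m}
\end{equation}
These numbers are continuous in $T$ and lie strictly between $\tanh a$ and $\tanh b$.

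\begin{theorem}\label{thm:general}
Consider the square-lattice ferromagnet under assumption \textup{(A)}.
\begin{enumerate}
\item[(a)] If $m_+(0)<t_c$ or $m_-(1)>t_c$, then $\nu$ has a local effective Hamiltonian. This covers all temperatures outside the Griffiths interval and a neighborhood of each of its endpoints.
\item[(b)] If $m_-(0)<t_c<m_+(1)$, then $\nu$ is not Gibbs.
\item[(c)] There is an open interval of temperatures containing $T_*$ on which $\nu$ is not Gibbs.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (a) and (b) follow from Lemma~\ref{lem:clean} and Proposition~\ref{prop:criterion} with $\theta_1=0$ and $\theta_2=1$.

For (c), write $P_\beta$ to show the dependence on temperature, and put $\beta_*=1/T_*$. Monotonicity gives $K_c/J_+\le\beta_*\le K_c/J_-$, and $P_\beta$ is supercritical for all $\beta>\beta_*$. For $\beta\le2\beta_*$ we use the cavity bounds $\theta_1=0$ and $\theta_2=\tanh(6\beta_*J_+)<1$.

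At $\beta_*$ we have $m_+(1)=t(P,1)\le t_c$. Otherwise Lemma~\ref{lem:clean}(ii) would make $P_\beta$ supercritical for some $\beta<\beta_*$. The means $m_-(0)$ and $m_+(1)$ use the weights $1-t$ and $1/(1+t)$, whose ratio $1-t^2$ is strictly decreasing. Thus $m_-(0)<m_+(1)\le t_c$ at $\beta_*$. By continuity and Lemma~\ref{lem:clean}(i), $Q^{-,0}$ is subcritical for all $\beta$ near $\beta_*$.

Since $\theta_2<1$, the law $Q^{+,\theta_2}$ has a strictly increasing density with respect to $P$. Hence $t(Q^{+,\theta_2},\theta)>t(P,\theta)$ for every $\theta\in[0,1]$. By uniform continuity there is $\beta_1>\beta_*$ such that $t(Q^{+,\theta_2},\theta)\ge t(P_{\beta_1},\theta)$ for all $\theta$ and all $\beta$ near $\beta_*$. By Lemma~\ref{lem:clean}(iii), $Q^{+,\theta_2}$ is then supercritical, and Proposition~\ref{prop:criterion}(ii) applies.
\end{proof}

\subsection{Weak disorder and the sharp window}

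Let $J_e=1+\delta\xi_e$. Here $\xi_e$ has mean zero, variance $v$, and a fixed density that is continuous, positive and log-concave on a compact interval and zero elsewhere. The model of Ref.~\cite{Ashraf} has $v=1/3$. Put
\begin{equation}
T_-=T_0-(\sqrt2+1)v\delta^2,\qquad T_+=T_0-(\sqrt2-1)v\delta^2 .
\end{equation}

\begin{theorem}\label{thm:weak}
There are $C,\delta_0>0$, depending only on the law of $\xi_e$, such that the following holds for $0<\delta<\delta_0$, with $\eta=C\delta^3\ln(1/\delta)$.
\begin{enumerate}
\item[(a)] If $T<T_--\eta$ or $T>T_++\eta$, then $\nu$ has a local effective Hamiltonian.
\item[(b)] If $T_-+\eta<T<T_+-\eta$, then $\nu$ is not Gibbs.
\item[(c)] Both $T_c$ and $T_*$ lie within $\eta$ of $T_0-v\delta^2/\sqrt2$. In particular, $\nu$ is not Gibbs at $T_c$.
\end{enumerate}
\end{theorem}

The coefficient in (c) is the one expected from single-impurity arguments going back to Harris~\cite{Harris}.

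\begin{proof}
All error terms in this proof are uniform for $\beta$ in a compact subset of $(0,\infty)$. By the Griffiths inequalities, $\theta_e(K)$ lies between its values on the clean tori with couplings $a$ and $b$. These converge to $\theta_0(a)$ and $\theta_0(b)$, because the clean free energy is differentiable. We may therefore take
\begin{equation}
\theta_1=\max\{0,\theta_0(a)-\delta\},\qquad \theta_2=\min\{1,\theta_0(b)+\delta\}.
\end{equation}

Put $s=\beta^2v\delta^2$ and $t_0=\tanh\beta$. The variable $t$ has mean $t_0-st_0(1-t_0^2)+O(\delta^3)$ and variance $s(1-t_0^2)^2+O(\delta^3)$. For a smooth positive weight $g$, it follows that
\begin{equation}
\artanh\frac{\E_P[t\,g(t)]}{\E_P[g(t)]}
=\beta+s\Big[-t_0+(1-t_0^2)\frac{g'(t_0)}{g(t_0)}\Big]+O(\delta^3).
\end{equation}
A factor $1\pm t$ in $g$ contributes $\pm1-t_0$ to the bracket. A factor $1/(1+\theta t)$ contributes $t_0-(t_0+\theta)/(1+\theta t_0)$, which equals $t_0-\varepsilon(\beta)+O(\delta\ln(1/\delta))$ for $\theta\in[\theta_1,\theta_2]$. For such $\theta$ we get
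\begin{align}
\artanh m_\pm(\theta)&=\beta+s\,[\pm1-2\varepsilon(\beta)]+O(\delta^3\ln(1/\delta)),\label{eq:exp1}\\
\artanh t(P,\theta)&=\beta-s\,\varepsilon(\beta)+O(\delta^3\ln(1/\delta)).\label{eq:exp2}
\end{align}

By Theorem~\ref{thm:general}(a), we need only consider the Griffiths interval, where $\beta=K_c+O(\delta)$. There we may replace $s$ by $K_c^2v\delta^2$ and $\varepsilon(\beta)$ by $1/\sqrt2$ without changing the order of the errors. Equation~\eqref{eq:exp1} then shows that $m_\pm(\theta)<t_c$ for $T>T_\pm+\eta$, and $m_\pm(\theta)>t_c$ for $T<T_\pm-\eta$. Lemma~\ref{lem:clean} and Proposition~\ref{prop:criterion} give (a) and (b).

Similarly, Eq.~\eqref{eq:exp2} and Lemma~\ref{lem:clean} show that $P$ is supercritical for $T<T_0-v\delta^2/\sqrt2-\eta$ and subcritical for $T>T_0-v\delta^2/\sqrt2+\eta$. A subcritical law has no spontaneous magnetization, so (c) follows.
\end{proof}

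\subsection{Approximation error and bias}

For a translation-invariant, absolutely summable interaction $\Phi$, let $h(\nu|\Phi)$ be the relative entropy per site of $\nu$ with respect to the Gibbs measures of $\Phi$. It is the excess logarithmic loss of a student who uses $\Phi$ and has unlimited data from $\nu$.

\begin{corollary}\label{cor:students}
Assume \textup{(A)}.
\begin{enumerate}
\item[(a)] Wherever $\nu$ has a local effective Hamiltonian, there are interactions $\Phi^R$ of range $R$ with $h(\nu|\Phi^R)\le Ce^{-cR^{1/6}}$. Wherever $\nu$ is not Gibbs, $h(\nu|\Phi)>0$ for every translation-invariant, absolutely summable $\Phi$.
\item[(b)] In the setting of Theorem~\ref{thm:weak}, the least-squares student of Ref.~\cite{Ashraf}, given the pattern frequencies of $\nu$, returns
\begin{equation}
\hat J=1-\beta v\delta^2\varepsilon(\beta)+O(\delta^3\ln(1/\delta)),
\label{eq:bias}
\end{equation}
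uniformly for $\beta$ in compact subsets of $(0,\infty)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By the variational principle~\cite[Ch.~15]{Georgii}, $h(\nu|\Phi)=0$ if and only if $\nu$ is Gibbs for $\Phi$. Moreover, $h(\nu|\Phi)$ is Lipschitz in the norm $\sum_{A\ni0}\|\Phi_A\|_\infty$. These facts and truncation of Eq.~\eqref{eq:local} prove (a).

Let $\sigma^x$ be $\sigma$ with the spin at $x$ reversed. Equation~\eqref{eq:nu} gives
\begin{equation}
\frac{\nu_L(\sigma^x)}{\nu_L(\sigma)}=\E_{\pi_\sigma}\prod_{e\ni x}e^{-2\tau_eK_e}.
\label{eq:flip}
\end{equation}
Under $Q^{\tau,\theta}$, the mean of $e^{-2\tau k}=(1-\tau t)/(1+\tau t)$ is $\exp[-2\tau\artanh t(P,\theta)]$. Bound the four factors in Eq.~\eqref{eq:flip} one at a time, using Eq.~\eqref{eq:exp2}. Half the conditional log odds of $\sigma_x$ is then $[\beta-s\varepsilon(\beta)]S+O(\delta^3\ln(1/\delta))$, where $S$ is the sum of the four neighboring spins. The error is uniform in the other spins, so the estimate also holds under $\nu$ given only the four neighbors. The student computes $\beta\hat J$ as the weighted least-squares slope of this quantity against $S$. Since $|S|\le S^2$, Eq.~\eqref{eq:bias} follows.
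\end{proof}

Although these formulas are asymptotic, their leading terms match the simulations of Ref.~\cite{Ashraf} at sizable disorder. For $\delta=0.5$, Eq.~\eqref{eq:bias} gives $0.950$ at $T=1.6$ and $0.989$ at $T=3$, against the measured $0.9511$ and $0.9887$. For $\delta=0.999$, the formula in Theorem~\ref{thm:weak}(c) gives $2.03$, against a measured specific-heat peak at $2.04$.

\section{Conclusion and Discussion}

For the planar ferromagnets considered here, misspecification is of two kinds. Away from the transition it can be removed by enlarging the hypothesis class, and the remaining error falls off rapidly with the interaction range. At weak disorder this holds even deep inside the Griffiths interval, despite arbitrarily large regions that are locally in the other phase. Near the transition no absolutely summable Hamiltonian is exact. This is the region in which the students of Ref.~\cite{Ashraf} agree most closely, so their agreement is not evidence that an exact effective Hamiltonian exists.

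The results have limits. The obstruction is exhibited on special spin patterns, and we make no claim about potentials that converge only almost surely. The excess loss in Corollary~\ref{cor:students}(a) is positive for each interaction, but we do not bound it below uniformly. The window is located sharply only at weak disorder, and at strong disorder it is tied to $T_*$ rather than to $T_c$. Log-concavity excludes two-valued bonds. Planar duality is used in Appendices~\ref{app:mixing} and~\ref{app:cross}, and the corresponding question in three dimensions is not settled here.

\appendix

\section{Decay of boundary influence}
\label{app:mixing}

We allow couplings $0$ and $\infty$, which amount to conditioning an edge to be closed or open. For $r\ge1$, define
\begin{equation}
\Delta_e(r;K)=\phi^1_{B(e,r),K}(\omega_e)-\phi^0_{B(e,r),K}(\omega_e).
\end{equation}
Given any configuration outside $B(e,r)$, the probability that $e$ is open lies between these two values. On the torus, $\phi(\omega_e)=p_e(1+\partial_eF)/2$ and $\partial_f\phi(\omega_e)=(2/p_f)\operatorname{Cov}(\omega_e,\omega_f)$, where $\partial_e=\partial/\partial K_e$. Hence, for $K,\tilde K\in[a,b]^E$,
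\begin{align}
|\partial_eF(K)-\partial_eF(\tilde K)|&\le C\Delta_e(r;K)&&\text{if $K=\tilde K$ on $B(e,r)$},\label{eq:inf1}\\
|\partial_e\partial_fF(K)|&\le C\Delta_e(r;K)&&\text{if $f\notin B(e,r)$}.\label{eq:inf2}
\end{align}

Let $(W^-_e,W^+_e)$ be independent and identically distributed pairs in $[a,b]^2$, with $W^-$ subcritical and $W^+$ supercritical. Let $H$ be the empty set, the whole plane, or a closed half-plane bounded by a lattice line. Couplings in $[0,\infty]$ are \emph{admissible} for $H$ if:
\begin{itemize}
\item $K_f\ge a$ for $f\in H$, and $K_f\le b$ for $f\notin H$;
\item for edges at distance more than $1$ from $\partial H$, we have $K_f\ge W_f^+$ if $f\in H$, and $K_f\le W_f^-$ if $f\notin H$.
\end{itemize}
When $H$ is empty or the whole plane, only one of the two families $W^\pm$ is needed.

\begin{lemma}\label{lem:mixing}
For each $e$, $r$ and $H$ there is a function $\bar\Delta_e$ of $W^\pm$, with $\E\bar\Delta_e\le Ce^{-c\sqrt r}$, such that $\Delta_e(r;K)\le\bar\Delta_e$ for all $K$ admissible in $B(e,r)$.
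\end{lemma}

\begin{proof}
We may take $r$ large. Suppose first that $e=xy$ is at distance more than $r/8$ from $\partial H$ and $e\notin H$. Put $j=\lfloor r/10\rfloor$, and explore the open cluster of the boundary under $\phi^1_{B(x,j)}$. If it contains neither $x$ nor $y$, the remaining edges have free boundary conditions, and their law is dominated by $\phi^0_{B(x,j)}$. Thus
\[
\Delta_e(r;K)\le\alpha_j(x;W^-)+\alpha_{j-1}(y;W^-),
\]
which has exponentially small mean. The case $e\in H$ is dual.

Now let $e$ be within $r/8$ of $\partial H$, and take $H=\{x_2\ge0\}$. Choose a site $z\in\partial H$ nearest to $e$ in Euclidean distance, and write $B_n=B(z,n)$. Put $w=\lfloor\sqrt r\rfloor$. Consider integers $m\ge r/4$, $k=m+w+1$ and $n=k+w\le r/2$, so that $e\in B_m$ and $B_n\subset B(e,r)$. Let $\phi^H_{B_k}$ be the measure whose outside edges are open in $H$ and closed elsewhere. A boundary site of $B_k$ is one that touches both an edge of $B_k$ and an edge outside it. Let $V$ be the set of boundary sites below the axis. The measure $\phi^H_{B_k}$ leaves $V$ free and wires the other boundary sites.

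Let $D$ be the event that no open path in $B_k$ joins $V$ to an endpoint of an edge of $B_m\cup H$. It is determined by the edges outside $B_m$. Under $\phi^1_{B_n}$, reveal the edges outside $B_k$ and all edges touching the open cluster of $V$ in $B_k$. On $D$, the unrevealed edges include $B_m$, and their only wirings are among boundary sites in $H$. Their law is therefore dominated by $\phi^H_{B_k}$. With $\lambda=\phi^1_{B_n}(D)$, this gives
\begin{equation}
\phi^1_{B_n}(\omega_e)\le\lambda\,\phi^H_{B_k}(\omega_e)+(1-\lambda)\,\phi^1_{B_m}(\omega_e).
\label{eq:upper}
\end{equation}
Since $\phi^H_{B_k}(\omega_e)\le\phi^1_{B_m}(\omega_e)$, the inequality remains true for any smaller $\lambda\ge0$.

To bound $\lambda$ from below, put $j(x)=\max\{1,\min\{\lfloor|x_2|\rfloor-1,w\}\}$. For $x\in V$, the ball $B(x,j(x))$ lies in $B_n\setminus(B_m\cup H)$. The event $D$ occurs if no $x\in V$ is joined to distance $j(x)$. The FKG inequality and comparison of boundary conditions give
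\[
\lambda\ge\prod_{x\in V}\big[1-\alpha_{j(x)}(x;K)\big].
\]
Each $\alpha_{j(x)}(x;K)$ is at most $1-e^{-8b}$, by closing the four edges at $x$. If $j(x)\ge2$, it is also at most $\alpha_{j(x)}(x;W^-)$. Hence $\lambda\ge e^{-C\Sigma}$, where $\Sigma$ is the sum over $V$ of $\alpha_{j(x)}(x;W^-)$, with the terms having $j(x)=1$ replaced by $1$. Each value $j<w$ occurs for a bounded number of sites, so
\[
\E\Sigma\le C+Cre^{-cw}\le C.
\]

The dual of $\phi^H_{B_k}$ has the same form with the half-planes exchanged. Applying the argument to the dual boundary sites above the axis gives
\begin{equation}
\phi^0_{B_n}(\omega_e)\ge\lambda\,\phi^H_{B_k}(\omega_e)+(1-\lambda)\,\phi^0_{B_m}(\omega_e)
\label{eq:lower}
\end{equation}
for $0\le\lambda\le e^{-C\Sigma^*}$, where $\Sigma^*$ is built from $W^+$ and $\E\Sigma^*\le C$.

Take $\bar\lambda=e^{-C(\Sigma+\Sigma^*)}$ in both inequalities and subtract. The wired--free difference in $B_n$ is at most $1-\bar\lambda$ times that in $B_m$. The variable $\bar\lambda$ depends only on $W^\pm$ in $B_n\setminus B_m$, and $\E\bar\lambda\ge c$ by Jensen's inequality. There are at least $c\sqrt r$ successive disjoint annuli of this kind between radii $r/4$ and $r/2$. Let $\bar\Delta_e$ be the product of their independent factors $1-\bar\lambda$.
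\end{proof}

\section{An exchange inequality}
\label{app:exchange}

The next lemma compares four values of $\nu_L$. Its proof is the triangular-transport argument of Knothe~\cite{Knothe}, with a separate interpolation weight on each edge. Related inequalities of Pr\'ekopa--Leindler type appear in Ref.~\cite{CM}.

\begin{lemma}\label{lem:exchange}
Couple $K\sim\pi_\sigma$ and $K'\sim\pi_{\sigma'}$ as in Sec.~\ref{sec:framework}, and put $u=K-K'$. For deterministic $\chi\in[0,1]^E$, let $X=K'+\chi u$ and $Y=K-\chi u$, with products taken edge by edge. Let $\sigma^{(1)},\sigma^{(2)}$ be configurations such that
\begin{equation}
\tau^{(1)}\cdot X+\tau^{(2)}\cdot Y=\tau\cdot K+\tau'\cdot K'
\label{eq:linear}
\end{equation}
holds identically. Then
\begin{equation}
\ln\frac{\nu_L(\sigma^{(1)})\,\nu_L(\sigma^{(2)})}{\nu_L(\sigma)\,\nu_L(\sigma')}
\ge\E\big[F(K)+F(K')-F(X)-F(Y)\big].
\label{eq:exchange}
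\end{equation}
\end{lemma}

\begin{proof}
Let $Z$ be any of $K,K',X,Y$, regarded as a function of $U$. Its coordinate $Z_e$ depends only on $U_e$ and the earlier variables. As a function of $U_e$ it is a continuously differentiable bijection from $[0,1]$ onto $[a,b]$, with derivative $\dot Z_e>0$. Change variables in Eq.~\eqref{eq:nu} one coordinate at a time and apply Jensen's inequality. For every configuration $\tilde\sigma$,
\[
\ln\nu_L(\tilde\sigma)\ge\E\Big[\tilde\tau\cdot Z-F(Z)+\sum_e\big(\ln\rho(Z_e)+\ln\dot Z_e\big)\Big].
\]
For $(\tilde\sigma,Z)=(\sigma,K)$ there is equality, since $\prod_e\dot K_e$ is the reciprocal of the posterior density and the bracket is constant. The same holds for $(\sigma',K')$. Concavity of $\ln\rho$ and of the logarithm gives
\[
\rho(X_e)\rho(Y_e)\ge\rho(K_e)\rho(K_e'),\qquad \dot X_e\dot Y_e\ge\dot K_e\dot K'_e .
\]
Add the inequalities for $(\sigma^{(1)},X)$ and $(\sigma^{(2)},Y)$, and subtract the two equalities.
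\end{proof}

\section{Locality of the posterior}
\label{app:locality}

The function $F$ is strongly convex on $[a,b]^E$, uniformly in $L$:
\begin{equation}
\sum_{e,f}z_ez_f\,\partial_e\partial_fF=\operatorname{Var}\Big(\sum_ez_e\tau_e\Big)\ge\kappa\sum_ez_e^2,\qquad\kappa=\kappa(b)>0 .
\label{eq:convex}
\end{equation}
To see this, condition on the spins of the odd sublattice. The even spins become independent, each with variance at least $\cosh^{-2}(4b)$. The variance in Eq.~\eqref{eq:convex} is thus at least
\[
\cosh^{-2}(4b)\sum_{x\ \mathrm{even}}\Big\langle\Big(\sum_{y\sim x}z_{xy}\sigma_y\Big)^2\Big\rangle .
\]
Each of the sixteen patterns on the neighbors of $x$ has probability at least $(1+e^{8b})^{-4}$. The sum of the squares over these patterns is $16\sum_yz_{xy}^2$, which proves Eq.~\eqref{eq:convex}.

\begin{lemma}\label{lem:locality}
Let $L\ge10n$ and $r=n^{1/3}$. Suppose $\tau=\tau'$ on $B(e_0,n)$. Suppose also that, for each $e\in B(e_0,n)$, both $K$ and $K'$ are admissible in $B(e,r)$ for a common deterministic set $H$, which may depend on $e$. Then
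\begin{equation}
\E\,(K_{e_0}-K'_{e_0})^2\le Ce^{-cn^{1/6}} .
\end{equation}
\end{lemma}

\begin{proof}
We may take $n$ large. Every vector lying coordinatewise between $K$ and $K'$ is also admissible. Equations~\eqref{eq:inf1} and~\eqref{eq:inf2} therefore hold for all such vectors, with $\bar\Delta_e$ on the right.

Write $B_k=B(e_0,k)$ and $M(k)=\E\sum_{e\in B_k}u_e^2$. Let $w\ge r$ and $k+2w\le n$. Choose angles $\varphi_e\in[0,\pi/4]$ that equal $\pi/4$ on $B_k$, vanish outside $B_{k+w}$, and satisfy $|\varphi_e-\varphi_f|\le|e-f|/w$. Put $\chi_e=\sin^2\varphi_e$. Since $\tau=\tau'$ wherever $\chi\ne0$, Eq.~\eqref{eq:linear} holds with $\sigma^{(1)}=\sigma'$ and $\sigma^{(2)}=\sigma$. Lemma~\ref{lem:exchange} gives
\begin{equation}
\E\,\mathcal D(y,y')\le0,\qquad y=\chi u,\quad y'=(1-\chi)u,
\label{eq:negative}
\end{equation}
where
\[
\mathcal D(y,y')=F(K'+y+y')-F(K'+y)-F(K'+y')+F(K').
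\]

Let $y''$ equal $y'$ on $B_{k+2w}$ and zero elsewhere. We have
\[
\mathcal D(y,y')-\mathcal D(y,y'')=\int_0^1\sum_ey_e\big[\partial_eF(K'+\lambda y+y')-\partial_eF(K'+\lambda y+y'')\big]\,d\lambda .
\]
By Eq.~\eqref{eq:inf1}, this is at most $C\sum_{e\in B_n}\bar\Delta_e$ in absolute value.

Next, $\mathcal D(y,y'')=\sum_{e,f}G_{ef}\,y_ey''_f$, where $G$ is the average of the Hessian of $F$ over the points $K'+\lambda y+\mu y''$ with $\lambda,\mu\in[0,1]$. All these points lie between $K$ and $K'$. Put $g_e=\sin\varphi_e\cos\varphi_e$, so that
\[
\chi_e(1-\chi_f)+\chi_f(1-\chi_e)=2g_eg_f+\sin^2(\varphi_e-\varphi_f).
\]
As in the IMS localization formula for Schr\"odinger operators, symmetrizing gives
\begin{equation}
\mathcal D(y,y'')=\sum_{e,f}G_{ef}\,(g_eu_e)(g_fu_f)+\frac12\sum_{e,f}G_{ef}\,u_eu_f\sin^2(\varphi_e-\varphi_f),
\end{equation}
with both sums over $B_{k+2w}$. By Eq.~\eqref{eq:convex}, the first sum is at least $(\kappa/4)\sum_{B_k}u_e^2$. In the second sum, the pairs with $|e-f|<r$ contribute at most $Cr^4w^{-2}\sum_{B_{k+2w}}u_e^2$ in absolute value, because $|G_{ef}|\le1$. By Eq.~\eqref{eq:inf2}, the other pairs contribute at most $Cn^2\sum_{B_n}\bar\Delta_e$.

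Combining these estimates with Eq.~\eqref{eq:negative} and Lemma~\ref{lem:mixing} yields
\begin{equation}
M(k)\le\frac{Cr^4}{w^2}\,M(k+2w)+Cn^4e^{-c\sqrt r}.
\end{equation}
Take $w$ to be a constant multiple of $r^2$ large enough that the first coefficient is at most $1/2$. Starting from $k=1$, we can iterate at least $cn^{1/3}$ times. Since $M(n)\le Cn^2$, the claim follows.
\end{proof}

\section{Construction of the effective Hamiltonian}
\label{app:gibbs}

We prove Proposition~\ref{prop:criterion}(i). If $Q^{+,\theta_1}$ is subcritical, take $H=\emptyset$ and $W^-_e=q^{+,\theta_1}(U_e)$. If $Q^{-,\theta_2}$ is supercritical, take $H=\mathbb R^2$ and $W^+_e=q^{-,\theta_2}(U_e)$. By Eq.~\eqref{eq:sandwich}, the posterior couplings are admissible for every $\sigma$.

Let $h_{L,x}(\sigma)=\ln[\nu_L(\sigma^x)/\nu_L(\sigma)]$. By Eq.~\eqref{eq:flip}, $|h_{L,x}|\le8b$. If $\sigma$ and $\sigma'$ agree within distance $n$ of $x$, then Eq.~\eqref{eq:flip} and Lemma~\ref{lem:locality} give
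\begin{equation}
|h_{L,x}(\sigma)-h_{L,x}(\sigma')|\le C\sum_{e\ni x}\E|u_e|\le Ce^{-cn^{1/6}} .
\label{eq:modulus}
\end{equation}
The lemma gives this for $n\le L/10$, and the remaining $n$ follow by changing $c$. Regard $h_{L,x}$ as a function on $\{\pm1\}^{\mathbb Z^2}$ through a fundamental domain centered at $x$. By the Arzel\`a--Ascoli theorem, along a further subsequence $h_{L,x}$ converges uniformly to a translation-covariant function $h_x$ that obeys Eq.~\eqref{eq:modulus}. Passing to the limit,
\begin{equation}
\int f(\sigma^x)\,d\nu=\int f(\sigma)\,e^{h_x(\sigma)}\,d\nu\qquad\text{for every local }f .
\label{eq:dlr}
\end{equation}

We build the interaction by the usual telescoping. Order $\mathbb Z^2$ lexicographically, and let $\sigma^{[x]}$ agree with $\sigma$ up to and including $x$ and be $+1$ afterwards. Put $\gamma_x(\sigma)=\mathbf 1\{\sigma_x=-1\}\,h_x(\sigma^{[x]})$. Let $\gamma_x^n$ be $\gamma_x$ evaluated after setting all spins at distance more than $n$ from $x$ to $+1$, and let $\gamma_x^{-1}=0$. Define
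\[
\Phi_{x+[-n,n]^2}=\gamma_x^n-\gamma_x^{n-1},\qquad n\ge0 .
\]
This interaction is translation invariant and satisfies Eq.~\eqref{eq:local}. If $\sigma$ has finitely many minus spins, then
\[
\sum_A\Phi_A(\sigma)=\sum_x\gamma_x(\sigma)=\lim_L\ln\frac{\nu_L(+)}{\nu_L(\sigma)} .
\]
Hence $\sum_{A\ni x}[\Phi_A(\sigma)-\Phi_A(\sigma^x)]=h_x(\sigma)$ for such $\sigma$, and by continuity for all $\sigma$. Equation~\eqref{eq:dlr} now says that the single-site conditional laws of $\nu$ are those of $\Phi$. This implies that $\nu$ is Gibbs for $\Phi$~\cite[Thm.~1.33]{Georgii}. \qed

\section{The cross ratio of two switches}
\label{app:cross}

We prove Proposition~\ref{prop:criterion}(ii). Put $W_e^-=q^{-,\theta_1}(U_e)$ and $W_e^+=q^{+,\theta_2}(U_e)$. By Eq.~\eqref{eq:sandwich}, posterior couplings are at least $W^+_e$ where $\tau_e=+1$, and at most $W^-_e$ where $\tau_e=-1$.

\subsection{Four spin patterns}

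Take large integers $\ell\le R$, and $L>20R$. Let $\Omega=\{x_1x_2\ge0\}$ be the union of the closed first and third quadrants. For $i,o\in\{0,1\}$, define a set $O^{io}$ of sites as follows:
\begin{itemize}
\item in $|x|\le\ell$, it contains every site if $i=1$ and none if $i=0$;
\item in $\ell<|x|\le3R$, it coincides with $\Omega$;
\item in $3R<|x|\le5R$, it contains every site if $o=1$ and none if $o=0$.
\end{itemize}
In the box $|x|\le5R$, let $\sigma^{io}_x=+1$ on $O^{io}$ and $\sigma^{io}_x=(-1)^{x_1+x_2}$ elsewhere. Outside the box, $\sigma^{io}$ is an arbitrary configuration that may depend on $o$ but not on $i$. Thus $i$ and $o$ are two switches, each of which can join the two aligned quadrants. We show that
\begin{equation}
\Big|\ln\frac{\nu_L(\sigma^{10})\,\nu_L(\sigma^{01})}{\nu_L(\sigma^{11})\,\nu_L(\sigma^{00})}-\ln2\Big|\le Ce^{-c\ell}+Ce^{-cR^{1/6}} .
\label{eq:cross}
\end{equation}

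Let $E_{\rm in}$ be the set of edges with both endpoints in $|x|\le2R$, and $E_{\rm out}$ its complement. We apply Lemma~\ref{lem:exchange} to $(\sigma,\sigma')=(\sigma^{11},\sigma^{00})$, with $\chi$ the indicator of $E_{\rm in}$. Then $X$ equals $K$ inside and $K'$ outside, and $Y$ is the reverse. Equation~\eqref{eq:linear} holds with $(\sigma^{(1)},\sigma^{(2)})=(\sigma^{10},\sigma^{01})$.

\subsection{Cutting the lattice}

The square $|x|=2R$ meets $\Omega$ in two arcs, $A_1$ and $A_3$. Let $\mathcal G$ be the event that the edges of these arcs are open, and that the edges leading outward from all other sites of the square are closed. Let $\Gamma$ be the set of the $O(R)$ edges involved.

Contracting the open edges of $\Gamma$ and deleting the closed ones leaves an inner and an outer graph that share only the two vertices $A_1$ and $A_3$. Let $\psi_{\rm in}$ and $\psi_{\rm out}$ be the correlation of these two spins in each graph separately. Summing over the two spins shows that the glued graph has partition function $Z_{\rm in}Z_{\rm out}(1+\psi_{\rm in}\psi_{\rm out})/4$. Therefore
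\begin{equation}
F(K)=f_{\rm in}(K)+f_{\rm out}(K)+\ln\big[1+\psi_{\rm in}(K)\psi_{\rm out}(K)\big]-\ln\phi_K(\mathcal G),
\label{eq:split}
\end{equation}
where $\phi_K$ is the random-cluster measure on the torus. Quantities marked ``in'' depend only on the couplings in $E_{\rm in}$, and likewise for ``out''. The terms $f_{\rm in}$ and $f_{\rm out}$ cancel in Eq.~\eqref{eq:exchange}.

The last term in Eq.~\eqref{eq:split} nearly cancels as well. Order $\Gamma$, and write $\phi_K(\mathcal G)$ as the product over $f\in\Gamma$ of the probability that $f$ has its prescribed state given the earlier ones. Each factor is bounded away from zero. Put $r=R^{1/3}$. The ball $B(f,r+1)$ meets at most one axis, so inside it $\Omega$ coincides with a set $H$ as in Appendix~\ref{app:mixing}. The vectors $K,K',X,Y$ are admissible there. They remain so after the conditioning, which opens edges only in $H$ and closes edges only outside $H$.

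By Lemma~\ref{lem:mixing}, each factor is within $\bar\Delta_f$ of its value computed in $B(f,r)$ with free boundary conditions. That value has a bounded derivative in each coupling. For $\tilde K\in\{K',X,Y\}$, we obtain
\begin{equation}
\E\big|\ln\phi_K(\mathcal G)-\ln\phi_{\tilde K}(\mathcal G)\big|
\le C\sum_{f\in\Gamma}\Big(\E\bar\Delta_f+\sum_{e\in B(f,r)}\E|u_e|\Big)\le Ce^{-cR^{1/6}} .
\label{eq:cut}
\end{equation}
The last step uses Lemma~\ref{lem:locality} with $n=R/2$. It applies because each ball $B(e,R/2)$ lies in $1.4R<|x|<2.6R$, where $\sigma=\sigma'$ and the only interfaces are the axes.

\subsection{The state of the switches}

We claim that, for posterior couplings given $\sigma^{io}$,
\begin{equation}
\E|\psi_{\rm in}-i|+\E|\psi_{\rm out}-o|\le Ce^{-c\ell}.
\label{eq:psi}
\end{equation}
Each $\psi$ is the probability that $A_1$ and $A_3$ are connected in a modified random-cluster model on the torus. For $\psi_{\rm in}$, impose $\mathcal G$, open all edges in $\Omega\cap\{2R\le|x|\le3R\}$, and close the rest of $E_{\rm out}$. For $\psi_{\rm out}$, impose $\mathcal G$, open all edges in $\Omega\cap\{R\le|x|\le2R\}$, and close the rest of $E_{\rm in}$. Put $j(x)=\lfloor\max\{|x|,\ell\}/10\rfloor$.

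Suppose the switch in question is $0$. In the inner model, any open path from $A_1$ to $A_3$ visits the antidiagonal $x_1+x_2=0$ at a site with $|x|\le2R$. In the outer model, it visits either the antidiagonal in $2R<|x|\le4R$ or the square $|x|=4R$. For each such site $x$, the ball $B(x,j(x))$ avoids $O^{io}$, so its couplings are at most $W^-$. Hence $\psi\le\sum_x\alpha_{j(x)}(x;W^-)$, with the sum over these sites.

Suppose the switch is $1$. Fix a lattice path from $A_1$ to $A_3$. In the inner model it follows the diagonal $x_1=x_2$. In the outer model it follows the diagonal out to $|x|=4R$, goes halfway around that square, and returns along the diagonal. If $A_1$ and $A_3$ are not connected, a minimal cut of closed edges separates their clusters, and the path crosses a dual-open circuit in this cut. Both clusters have diameter at least $R$. The circuit does too, since a smaller circuit would have to enclose one of them. Thus some dual site $x$ adjacent to the path is joined to distance $R/2>j(x)$. All couplings in $B(x,j(x))$ are at least $W^+$. Hence $1-\psi\le\sum_x\alpha^*_{j(x)}(x;W^+)$, with the sum over these dual sites.

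The sums have mean at most $Ce^{-c\ell}$ in the inner model and $CRe^{-cR}$ in the outer one. This proves Eq.~\eqref{eq:psi}.

\subsection{Failure of the Gibbs property}

By Eq.~\eqref{eq:psi}, the mean of $\ln(1+\psi_{\rm in}\psi_{\rm out})$ is within $Ce^{-c\ell}$ of $\ln2$ at $K$, and within $Ce^{-c\ell}$ of zero at $K'$, $X$ and $Y$. Equations~\eqref{eq:exchange}, \eqref{eq:split} and~\eqref{eq:cut} give the lower bound on the ratio in Eq.~\eqref{eq:cross}. The same argument started from $(\sigma,\sigma')=(\sigma^{10},\sigma^{01})$ gives the upper bound.

Fix $\ell$ so large that the ratio in Eq.~\eqref{eq:cross} is at least $3/2$ for all large $R$. Let $[io]$ be the event that the spins agree with $\sigma^{io}$ in $|x|\le5R$. Clear denominators, sum over the two exterior configurations, and let $L\to\infty$. This gives
\begin{equation}
\frac{\nu[10]}{\nu[00]}\ge\frac32\,\frac{\nu[11]}{\nu[01]}\qquad\text{for all large }R.
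\label{eq:final}
\end{equation}
All four probabilities are positive, because the ratio in Eq.~\eqref{eq:flip} is bounded.

Suppose $\nu$ were Gibbs. Then $\nu[1o]/\nu[0o]$ would be the average over $[0o]$ of the Boltzmann factor for changing the block $|x|\le\ell$ from alternating to aligned. By absolute summability, this factor is a positive, uniformly continuous function of the configuration, and it does not depend on $R$. All configurations in $[00]\cup[01]$ agree on $|x|\le3R$. The quotient of the two ratios in Eq.~\eqref{eq:final} would therefore tend to $1$ as $R\to\infty$, a contradiction. \qed

\end{document}
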